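# From Random to Fixed Seeds: A Deterministic Polynomial-Time Algorithm for Learning with Exact Invariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Exactly invariant regression can be solved in polynomial time for any compact group that can be sampled. The known algorithm is randomized, however, and guarantees invariance only with high probability. Soleymani et al. (2025b) asked whether a deterministic algorithm exists. We give one, in exact real arithmetic, for every compact matrix group with an efficient algebraic sampler. It runs the sampler as a black box on fixed seeds that depend only on the sampler's size. Its output is exactly invariant on *every* dataset and has the same risk guarantee as before. For connected groups with exact samplers, the seeds have a closed form and $k+2$ calls suffice, where $k$ is the number of real constants inside the sampler. We show that $k+1$ calls are necessary. For arbitrary groups, the seeds are shifted by a universal table, stored as one computable constant. We also show that an analogous algorithm for Turing machines would imply $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$, already for groups of order at most two.

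**Keywords:** invariance, compact groups, derandomization, computational complexity

## 1. Introduction

Symmetry reduces the number of samples needed for regression (Tahmasebi and Jegelka, 2023), but imposing it exactly can be expensive. Averaging over a group costs one operation per element, and many groups of interest are exponentially large or continuous.

*Spectral averaging* (Soleymani et al., 2025a) avoids this cost for a finite group with known generators, by turning each generator into linear constraints on the estimator. Soleymani et al. (2025b) extended the method to infinite groups. They draw $\mathcal O(r^2\log(1/\delta))$ random group elements, where $r$ is the number of features, and obtain exact invariance with probability $1-\delta$. Their later paper lowers the count to $\mathcal O(r^2+r\log(1/\delta))$ and is still randomized (Soleymani et al., 2026).

Can the randomness be removed? Soleymani et al. (2025b) left this question open. If a Lie algebra basis and discrete generators are supplied, linear algebra suffices (Finzi et al., 2021). The difficulty is to manage with what the randomized algorithm has, namely a sampler. We show that this is possible: *one list of seeds works simultaneously for all groups, all samplers of a given size, and all representations.*

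### 1.1. Problem statement

Let $\mathcal M$ be a compact, connected, boundaryless Riemannian manifold of dimension $d$. A closed subgroup $G\subseteq O(N)$ acts on it smoothly and isometrically. Every compact Lie group has such a matrix form. We write $G^0$ for the identity component.

We observe $n$ independent pairs $(x_i,y_i)$ with $x_i$ uniform and $y_i=f^\star(x_i)+\epsilon_i$. The noise is independent of $x_i$ and centered, with variance $\sigma^2$. The target $f^\star\in H^s(\mathcal M)$ is $G$-invariant, and $\alpha:=2s/d>1$. The risk is $\mathcal R(\widehat f)=\mathbb E\|\widehat f-f^\star\|_{L^2}^2$.

As in the earlier work, oracles evaluate the Laplace–Beltrami eigenfunctions and the orthogonal matrix $D(g)$ of $f\mapsto f\circ g^{-1}$ on the retained eigenspaces. To speak of determinism, we must regard the sampler as a function of its random seed.

**Definition.** A *sampler of size $\tau$ with $k$ constants*, where $k,N\le\tau$, is a map $\Gamma:\mathbb R^\tau\to G$ with two properties.

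1. It is computed by a circuit with at most $\tau$ gates from $\{+,-,\times,\div,\sqrt{\cdot},\operatorname{sign}\}$, using $0$, $1$ and at most $k$ arbitrary real constants.
2. For a standard Gaussian seed $u$, the law of $\Gamma(u)$ is within total variation distance $1/4$ of Haar measure.

The sampler is *regular* if this law is absolutely continuous with respect to Haar measure. In particular, exact samplers are regular.

Sign gates simulate branching, so polynomial-time programs with these operations give samplers of polynomial size. Gram–Schmidt for the classical groups and Schreier–Sims for permutation groups give exact samplers with $k=0$, if degenerate seeds are sent to the identity. Truncated rejection sampling also qualifies. Every closed subgroup of $O(N)$ has a sampler of some size (Appendix B.4).

The learner knows $\tau$ and $k$, and may always take $k=\tau$. It can evaluate $\Gamma$ at seeds of its choice, but sees neither the circuit nor any other description of $G$. The earlier randomized algorithm uses exact real arithmetic and exact zero tests. We formalize this by a Blum–Shub–Smale machine (Blum et al., 1998), which has unit-cost real operations and finitely many built-in constants. We use an $\exp$ instruction to write down the seeds, and also show how to avoid it.

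> *Is there a deterministic learner, running in $\mathrm{poly}(n,\tau)$ time, that is exactly invariant on every dataset and has risk $\mathcal O(n^{-s/(s+d/2)})$?*

When sampling takes $\mathrm{poly}(d)$ time, this is a $\mathrm{poly}(n,d)$ bound. Some restriction on the sampler is unavoidable, as Proposition 3 shows.

## 2. Main Result

For $S\subseteq G$, let $V_S=\{w:D(g)w=w\text{ for all }g\in S\}$. Spectral averaging needs a small set $S$ with $V_S=V_G$. Thus $S$ must escape every proper subgroup that stabilizes a vector.

We treat two kinds of subgroups separately. Subgroups of lower dimension can be arbitrarily complicated, but two sufficiently generic elements escape all of them. Algebraically independent seeds supply such a pair, because $k$ hidden constants can spoil only $k$ seeds. Subgroups of full dimension have positive measure, so genericity does not help. We show instead that each of them has a short first-order definition in terms of the sampler. A single small table of seeds then escapes them all.

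**Algorithm 1: Deterministic Subset Selection**

*Input:* a sampler $\Gamma$, the bounds $\tau,k$, and a finite set $\mathcal A\subset\mathbb Q^\tau$.

1. Set $\theta_i=e^{-\sqrt{p_i}}/(4\tau)$ for $1\le i\le(k+2)\tau$, where $p_i$ is the $i$-th prime.
2. Cut $\theta$ into consecutive blocks $\eta_1,\dots,\eta_{k+2}\in\mathbb R^\tau$.
3. Return $S=\{\Gamma(a+\eta_j):a\in\mathcal A,\ 1\le j\le k+2\}$.

**Proposition 1.** *There are tables $\mathcal A_\tau\subset\mathbb Q^\tau$, of total bit length $\mathrm{poly}(\tau)$ and computable in $\mathrm{poly}(\tau)$ space, such that the following holds. Let $G\subseteq O(N)$ be any closed subgroup, $\Gamma$ any sampler for $G$ of size $\tau$ with $k$ constants, and $D$ any continuous orthogonal representation of $G$.*

1. *With $\mathcal A=\mathcal A_\tau$, Algorithm 1 returns $S$ with $V_S=V_G$.*
2. *With $\mathcal A=\{0\}$ and $\Gamma$ regular, it makes $k+2$ calls and returns $S$ with $V_S\subseteq V_{G^0}$.*
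3. *Suppose the entries of $D(g)$ are polynomials of degree at most $\Delta\ge2$ in the entries of $g$. Then both statements also hold with $\theta_i=2^{-K^i}$, where $K$ is a power of two that depends only on $\tau,\Delta$ and satisfies $\log K=\mathrm{poly}(\tau,\log\Delta)$.*

The seeds in part 3 are obtained from $1/2$ by $(k+2)\tau\log_2K$ squarings. So $\exp$ can be dropped whenever a degree bound is known. For linear actions on spheres, the degree is at most the number of features.

All the tables fit into one computable real constant. Write them consecutively in a self-delimiting binary code, and use the bits as base-4 digits. A machine recovers $\mathcal A_\tau$ with $\mathrm{poly}(\tau)$ arithmetic operations and comparisons. This constant is the same for every group, sampler, manifold and dataset.

**Algorithm 2: Spectral Averaging with Deterministic Subset Selection**

*Input:* the data, the cutoff $r_0=\lfloor n^{1/(1+\alpha)}\rfloor$, and $\Gamma,\tau,k$.

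1. Keep as many of the lowest eigenspaces as have total dimension $r\le r_0$. Let $\phi=(\phi_1,\dots,\phi_r)$ be their orthonormal basis.
2. Compute $\widetilde w=\frac1n\sum_iy_i\phi(x_i)$.
3. Obtain $S$ from Algorithm 1 with $\mathcal A=\mathcal A_\tau$.
4. Let $\widehat w$ be the orthogonal projection of $\widetilde w$ onto $\ker\sum_{g\in S}(2I-D(g)-D(g)^\top)$.
5. Return $\widehat f=\langle\widehat w,\phi(\cdot)\rangle$.

**Theorem 2.** *For every group and sampler as in Section 1.1, Algorithm 2 is deterministic and runs in time $\mathcal O(n^{3/2})+n\,\mathrm{poly}(\tau)$. Its output is exactly $G$-invariant for every dataset, and*
$$
\mathcal R(\widehat f)\le\big(\sigma^2+\|f^\star\|_\infty^2\big)\frac{\dim V_G}{n}+\|f^\star\|_{H^s}^2\,n^{-\frac{\alpha}{1+\alpha}}=\mathcal O\big(n^{-s/(s+d/2)}\big).
$$
*If $G$ is connected and $\Gamma$ is regular, the same holds with $\mathcal A=\{0\}$. The algorithm then needs no table and calls the sampler only $k+2$ times. This extends to disconnected $G$ if elements whose cosets generate $G/G^0$ are supplied and added to $S$, at cost $\mathcal O(n)$ each.*

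For example, with any exact sampler for $SO(N)$ that has $k=0$, two fixed seeds replace all the random draws. The proof also covers an $r$-dimensional $G$-stable feature space containing $f^\star$. There it gives the rate $\mathcal O(\dim V_G/n)$ of Soleymani et al. (2026) in deterministic $\mathrm{poly}(n,r,\tau)$ time.

A machine with a unit-cost floor instruction needs no built-in constant for any group, because it can simulate polynomial space in polynomial time (Bertoni et al., 1985). That simulation uses enormous integers and is of formal interest only. The next result shows that the number of calls is nearly optimal, and that the bit model faces a barrier.

**Proposition 3.** *Let $\mathcal M$ be the unit circle and $f^\star(x)=\sqrt2\cos x$.*

1. *Let $\tau\ge C(k+1)$ for a suitable absolute constant $C$. Suppose a learner makes at most $k$ calls and is invariant on every dataset, for every exact sampler of size $\tau$ with $k$ constants. Then its risk for $G=\{I\}$ is at least $1$, for all $n$. If the sampler's gates and constants are unlimited, the same holds for any always-invariant learner making finitely many calls.*
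2. *Suppose a polynomial-time Turing machine, possibly randomized, receives data rounded to polynomially many bits, and a Boolean circuit with outputs in $G\in\{\{I\},\{\pm I\}\}$ that samples $G$ within total variation $1/4$. Suppose it always outputs a $G$-invariant trigonometric polynomial with rational coefficients. If, for some fixed $n$, its risk is below $1$ whenever $G=\{I\}$, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.*

## 3. Conclusion

In exact real arithmetic, learning with exact invariances needs neither randomness nor a failure probability, provided the group has an efficient algebraic sampler. Given an exact sampler, the continuous part of the group is the easier part: closed-form seeds handle it with a number of calls that is optimal up to one. The table is needed only for the finite group $G/G^0$. We make no claim about floating-point stability. It would be interesting to find explicit seeds for samplers with transcendental gates.

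## Appendix A. Related Work

The estimator and its bias–variance analysis are due to Soleymani et al. (2025a,b; 2026). Our contribution is the deterministic choice of its constraints. That almost every pair topologically generates a connected compact Lie group is classical (Auerbach, 1934; see Gelander and Le Maître, 2017). It does not identify a pair that works for a given black-box sampler.

Universal test sequences originate with Heintz and Schnorr (1980). Counting parameters and substituting rapidly growing numbers for generic points are techniques from the witness theorem of Blum et al. (1998) and from Koiran (1999). Dym and Gortler (2024) use a related dimension count for separating invariants, and Chen and Kao (2000) use irrational test points.

Cucker et al. (1995) derandomize real machines by a VC-dimension argument, which needs a complexity bound on the whole computation. Here $D$ is an arbitrary oracle, and the stabilizers form a class of infinite VC dimension: the finite subgroups of the circle shatter any set of roots of unity of distinct prime orders. We apply the VC argument only after the generic seeds have reduced the problem to open subgroups. Our description of those subgroups uses the cube construction of Babai and Szemerédi (1984). The table combines the counting of Goldberg and Jerrum (1995), a discretization as in Koiran (1995), and the covering argument of Lautemann (1983).

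## Appendix B. Proofs

**Setting and notation.** Let $\mu$ be the standard Gaussian measure on $\mathbb R^\tau$. Each occurrence of $\mathrm{poly}$ denotes a fixed polynomial, independent of the group and the sampler. We use four standard facts.

**(F1) Quantifier elimination** (Basu et al., 2006, Theorem 14.16). Consider a prenex formula over the reals with a bounded number of quantifier blocks and at most $L$ variables. Suppose its polynomials have integer coefficients, and that their number, degrees and coefficient bit lengths are at most $2^L$. Then it has a quantifier-free equivalent in which these three quantities are at most $2^{\mathrm{poly}(L)}$.

**(F2) Sign conditions** (Basu et al., 2006, Chapter 7). For $m$ real polynomials of degree at most $B$ in $L$ variables, the realizations of all sign conditions have at most $(\mathcal O(mB))^L$ connected components in total.

**(F3) Dimension** (van den Dries, 1998, Chapters 3–4). A semialgebraic map on $\mathbb R^m$ is continuous outside a semialgebraic set of dimension less than $m$. Projections do not increase dimension. In a semialgebraic family, the base points whose fibers have dimension $e$ form a semialgebraic set $W$, and the part of the family over $W$ has dimension $\dim W+e$.

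**(F4) Compact groups.** A closed subgroup $G\subseteq O(N)$ has countably many conjugacy classes of closed subgroups (Palais, 1960). Its exponential map is onto $G^0$, and the entries of each continuous finite-dimensional representation are polynomials in the entries of $g$ (Bröcker and tom Dieck, 1985).

We set $x/0=0$, and $\sqrt x=0$ for $x<0$. Replacing the constants of $\Gamma$ by any $c\in\mathbb R^k$ then defines a map $\Gamma_c:\mathbb R^\tau\to\mathbb R^{N\times N}$, which need not be a sampler. With one variable per gate, $g=\Gamma_c(u)$ is an existential formula in $(c,u,g)$ of length $\mathrm{poly}(\tau)$ with integer coefficients.

### B.1. Proof of Proposition 1

Fix a bound $\Delta\ge2$ on the degree of $D$. It exists by (F4), and the algorithm needs its value only in part 3. We take $K\ge\tau+2$, so that both choices of $\theta$ give $\|\eta_j\|\le1/4$.

**Step 1. Almost every pair generates an open subgroup.** We claim that for Haar-almost every $(g,h)\in G^2$, the closure of $\langle g,h\rangle$ contains $G^0$.

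A closed subgroup $H$ that does not contain $G^0$ has $\dim H<\dim G$. The pairs lying in a common conjugate of $H$ form the image of
$$G\times H\times H\to G^2,\qquad(a,h_1,h_2)\mapsto(ah_1a^{-1},ah_2a^{-1}).$$
This map is constant on the orbits of the free $H$-action $b\cdot(a,h_1,h_2)=(ab^{-1},bh_1b^{-1},bh_2b^{-1})$. It therefore factors smoothly through a manifold of dimension $\dim G+\dim H<2\dim G$, and its image is null. By (F4), countably many such images cover all exceptional pairs.

**Step 2. Nondegenerate seeds.** Let $E$ be the set of $u\in\mathbb R^\tau$ such that $\Gamma$ maps every ball around $u$ onto a set with nonempty interior in $G$.

The complement of $E$ is open. It is covered by countably many balls whose images have empty interior in $G$. These images are semialgebraic, so they have dimension less than $\dim G$ and are Haar-null. Hence
$$\mu(E)\ge3/4.\tag{1}$$
If $\Gamma$ is regular, the complement of $E$ is both open and $\mu$-null, so $E=\mathbb R^\tau$.

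**Step 3. A stable pair of seeds captures $G^0$.** Let $\mathcal P$ be the space of real polynomials of degree at most $\Delta$ on $\mathbb R^{N\times N}$. For any matrix $g$, put $(T_gp)(X)=p(gX)$, and define
$$\kappa(g,h)=\dim\{p\in\mathcal P:T_gp=T_hp=p\}.$$
Call $(u,v)$ *stable for $c$* if it is a point of continuity of the semialgebraic map
$$(u,v)\mapsto\big(\Gamma_c(u),\ \Gamma_c(v),\ \kappa(\Gamma_c(u),\Gamma_c(v))\big).$$
We claim that if $u,v\in E$ and $(u,v)$ is stable for the true constants, then
$$V_{\{\Gamma(u),\Gamma(v)\}}\subseteq V_{G^0}.\tag{2}$$

Write $g=\Gamma(u)$ and $h=\Gamma(v)$, and let $F$ be the open subgroup generated by $G^0,g,h$. By stability, there are balls $B_u,B_v$ around $u,v$ such that $\Gamma(B_u)\subseteq gG^0$, $\Gamma(B_v)\subseteq hG^0$, and $\kappa$ is constant on $\Gamma(B_u)\times\Gamma(B_v)$. This product has nonempty interior in $G^2$, since $u,v\in E$. By Step 1, it contains a pair $(g',h')$ that generates a dense subgroup of $F$. Therefore
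$$\kappa(g,h)=\kappa(g',h')=\dim\mathcal P^F,$$
where $\mathcal P^F$ is the subspace fixed by $F$. Since $g,h\in F$, it follows that every element of $\mathcal P$ fixed by $g$ and $h$ is fixed by $F$.

Now let $w\in V_{\{g,h\}}$, and let $H$ be the closure of $\langle g,h\rangle$. The function $x\mapsto\langle w,D(x)w\rangle$ on $G$ is invariant under left multiplication by $H$, and is the restriction of an element of $\mathcal P$. Averaging that element over $H$ gives an $H$-fixed $p\in\mathcal P$ with the same restriction. Then $p\in\mathcal P^F$, so for $x\in F$,
$$\langle w,D(x)w\rangle=p(x)=p(I)=\|w\|^2.$$
As $D(x)$ is orthogonal, $D(x)w=w$. This proves (2).

**Step 4. The fixed seeds contain a stable pair.** Let $a_1,\dots,a_{k+2}\in\mathbb Q^\tau$ have bit length $\mathrm{poly}(\tau)$. We claim that for every $c$, some pair $(a_i+\eta_i,a_j+\eta_j)$ with $i<j$ is stable.

*The bad tuples have lower dimension.* Let $U_c$ be the set of unstable pairs, and put
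$$Z_c=\{(u_1,\dots,u_{k+2}):(u_i,u_j)\in U_c\text{ for all }i<j\},\qquad Z=\bigcup_{c\in\mathbb R^k}Z_c.$$
By (F3), $\dim U_c<2\tau$. Hence the set $W_c$ of points $u$ whose fiber $\{v:(u,v)\in U_c\}$ has dimension $\tau$ satisfies $\dim W_c<\tau$.

Partition $Z_c$ according to the first index $i$ with $u_i\notin W_c$. Each earlier block lies in $W_c$. Given $u_i$, each later block lies in a fiber of dimension less than $\tau$. If there is no such index, all blocks lie in $W_c$. In every case at least $k+1$ blocks lose a dimension, so $\dim Z_c\le(k+2)\tau-(k+1)$. Letting $c$ vary gives
$$\dim Z\le(k+2)\tau-1.\tag{3}$$

*The bad tuples satisfy integer equations.* Let $R=\dim\mathcal P\le(\Delta+1)^{N^2}$. In the monomial basis, the entries of $T_g$ are integer polynomials in $g$ of degree at most $\Delta$ and coefficient $\ell_1$-norm at most $N^\Delta$.

Stack $T_g-I$ on $T_h-I$, and let $Q_\ell(g,h)$ be the sum of the squares of the $\ell\times\ell$ minors, for $1\le\ell\le R$. Two pairs have the same $\kappa$ exactly when the same $Q_\ell$ vanish at both. Each $Q_\ell$ has degree at most $2R\Delta$ and coefficient $\ell_1$-norm at most $8^R(R!)^2(N^\Delta+1)^{2R}$.

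The usual definition of continuity now expresses stability by a $\forall\exists\forall$ formula, with the gate variables in the last block. So $Z$ has an $\exists\forall\exists$ formula to which (F1) applies with $L=\mathrm{poly}(\tau,\log\Delta)$. Consider the nonzero polynomials in its quantifier-free equivalent. If none vanished at some point of $Z$, their signs would be constant nearby and $Z$ would have interior, contradicting (3).

Suppose, then, that $(a_j+\eta_j)_j\in Z$. One of these polynomials vanishes there. Translating it by $(a_j)_j$ and clearing denominators gives a nonzero integer polynomial $Q$ with $Q(\theta)=0$. Both $\deg Q$ and $\log_2\|Q\|_1$ are at most $2^{\mathrm{poly}(\tau,\log\Delta)}$. Choose the power of two $K$ to exceed this bound.

*Neither choice of $\theta$ is a root.* The numbers $\sqrt{p_i}$ are algebraic and linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, the numbers $e^{-\sqrt{p_i}}$ are algebraically independent. So $Q(\theta)\ne0$ for the first choice.

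For $\theta_i=2^{-K^i}$, a monomial $\theta^\beta$ equals $2^{-\sum_i\beta_iK^i}$. Since every $\beta_i<K$, distinct monomials give distinct multiples of $K$ in the exponent. Let $2^{-m}$ be the largest monomial value occurring in $Q$. Its term has absolute value at least $2^{-m}$. The other terms total less than $2^K2^{-m-K}=2^{-m}$ in absolute value. Again $Q(\theta)\ne0$, and the claim follows.

If $\Gamma$ is regular, take all $a_j=0$. Steps 2–4 then prove part 2, for both choices of $\theta$.

**Step 5. Open subgroups have short definitions.** For $L\ge\tau$, call a subset of $\mathbb R^\tau$ *$L$-definable* if it is defined by a prenex formula over $(0,1,+,-,\times,=,<)$ with at most $L$ symbols and at most four quantifier blocks. Arbitrary real parameters are allowed, each counting as one symbol. We claim that for some $L=\mathrm{poly}(\tau)$, the sets
$$\{a:a+\eta\in E\}\qquad\text{and}\qquad\{a:\Gamma(a+\eta)\notin H\}\tag{4}$$
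are $L$-definable, for every $\eta\in\mathbb R^\tau$ and every open subgroup $H\subseteq G$.

The image $Y=\Gamma(\mathbb R^\tau)$ has Haar measure at least $3/4$. Hence $Y$ meets $xY^{-1}$ for every $x\in G$, and
$$G=\{\Gamma(v)\Gamma(v'):v,v'\in\mathbb R^\tau\}.\tag{5}$$
So membership in $G$ has a short existential definition. The condition $u\in E$ reads
$$\forall\varepsilon>0\ \ \exists x\in G,\rho>0\ \ \forall y\in G:\quad\|y-x\|^2<\rho\ \Rightarrow\ \exists u'\,\big(\|u'-u\|^2<\varepsilon\wedge\Gamma(u')=y\big).$$
By (5), this has four blocks and polynomial length. This settles the first set in (4).

Let $q=[G:G^0]$, the number of connected components of $G$. Applying (F1) and (F2) to (5) gives $\log_2q\le\mathrm{poly}(\tau)$. Every $q$-th power lies in $G^0$, and by (F4) every element of $G^0$ is a $q$-th power. Thus
$$G^0=\{(\Gamma(v)\Gamma(v'))^q:v,v'\in\mathbb R^\tau\}.$$

Choose a longest sequence $x_1,\dots,x_t\in H$ such that the products $x^e=x_1^{e_1}\cdots x_t^{e_t}$, for $e\in\{0,1\}^t$, lie in distinct cosets of $G^0$. Then $t\le\log_2q$. For any $y\in H$, appending $y$ must create a collision. Since $G^0$ is normal, the products $x^ey$ lie in distinct cosets, so the collision has the form $x^ey\in x^{e'}G^0$. Conversely, such a relation implies $y\in H$, because $H\supseteq G^0$. Therefore
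$$\Gamma(u)\in H\iff\exists e,e'\in\{0,1\}^t\ \ \exists v,v':\quad x^e\,\Gamma(u)=x^{e'}\big(\Gamma(v)\Gamma(v')\big)^q.$$

Treat the entries of the $x_i$ as parameters. Write $x_i^{e_i}=I+e_i(x_i-I)$ with $e_i^2=e_i$. Compute the $q$-th power by repeated squaring, and introduce variables for all intermediate products. The result is an existential formula of length $\mathrm{poly}(\tau)$. Its negation defines the second set in (4).

**Step 6. One table meets all definable sets of large measure.** We construct $\mathcal A_\tau$ so that it meets every $L$-definable set $A$ with $\mu(A)\ge1/8$.

*VC dimension.* Regard the parameters of a formula as free variables. By (F1), the formula is equivalent to a condition on the signs of at most $B=2^{\mathrm{poly}(L)}$ polynomials of degree at most $B$. By (F2), as the parameters vary it cuts out at most $(\mathcal O(mB^2))^L$ subsets of any $m$ given points. Up to renaming variables, there are $L^{\mathcal O(L)}$ formulas. Shattering $m$ points therefore requires
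$$2^m\le L^{\mathcal O(L)}\big(\mathcal O(mB^2)\big)^L.$$
So the class of all $L$-definable sets has VC dimension $\mathrm{poly}(L)$.

*Discretization.* Each axis-parallel line meets $A$ in at most $2B^2+1$ disjoint intervals, counting points as intervals. Choose $b=\mathrm{poly}(L)$ and a polynomial-time map $\pi:\{0,1\}^b\to\mathbb Q^\tau$ with the following property. For uniform $z$, the coordinates of $\pi(z)$ are independent, and each gives every interval its Gaussian probability up to an error of $1/(16\tau(2B^2+1))$. Numerically inverting the normal distribution function on separate blocks of bits gives such a map. Replacing the Gaussian coordinates one at a time shows that
$$\Pr_z[\pi(z)\in A]\ge\mu(A)-1/16.$$

*Existence of the table.* Call $A$ *large* if there are $z_1,\dots,z_{16b}\in\{0,1\}^b$ such that, for every $z$, some $\pi(z\oplus z_i)$ lies in $A$. If $\mu(A)\ge1/8$, random $z_i$ fail with probability at most $2^b(15/16)^{16b}<1$, so $A$ is large. Conversely, a large set has $\Pr_z[\pi(z)\in A]\ge1/(16b)$.

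For a class of VC dimension $v$ and a finitely supported distribution, some $\mathcal O((v/\varepsilon)\log(v/\varepsilon))$ points of the support meet every member of probability at least $\varepsilon$ (Haussler and Welzl, 1987). Hence some list of $\mathrm{poly}(L)$ strings has a $\pi$-image that meets every large $L$-definable set. Let $\mathcal A_\tau$ be the image of the lexicographically first such list of that length.

*Computing the table.* Fix a candidate list and a formula, and consider the statement: for all parameter values, if the defined set is large then the image of the list meets it. Encode bits by $z^2=z$, and encode $\pi$ by its gates. The statement becomes a sentence over the reals of length $\mathrm{poly}(L)$ with a bounded number of quantifier blocks. Such sentences are decidable in polynomial space (Renegar, 1992). Enumerating all lists and all formulas also takes polynomial space.

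**Conclusion.** By Pinsker's inequality, translating $\mu$ by $\eta_j$ changes the measure of any set by at most $\|\eta_j\|/2\le1/8$. By (1), the set $\{a:a+\eta_j\in E\}$ thus has measure at least $5/8$. Steps 5 and 6 give $a_j\in\mathcal A_\tau$ with $a_j+\eta_j\in E$, for each $j$. By Step 4, two of these seeds form a stable pair. Then (2) gives $V_S\subseteq V_{G^0}$.

Let $w\in V_S$, and let $H$ be its stabilizer in $G$. Then $H$ contains both $S$ and $G^0$, so it is open. If $H\ne G$, its Haar measure is at most $1/2$, and
$$\mu\{a:\Gamma(a+\eta_1)\notin H\}\ge\tfrac12-\tfrac14-\tfrac18=\tfrac18.$$
By Steps 5 and 6, the table meets this set, which contradicts $S\subseteq H$. So $w\in V_G$. The inclusion $V_G\subseteq V_S$ holds because $S\subseteq G$. This proves part 1 for both choices of $\theta$, and so completes part 3 as well. ∎

### B.2. Proof of Theorem 2

**Step 1. Exact invariance.** Since $D(g)$ is orthogonal,
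$$w^\top\sum_{g\in S}\big(2I-D(g)-D(g)^\top\big)w=\sum_{g\in S}\|D(g)w-w\|^2.$$
So the kernel in Algorithm 2 is $V_S$, which equals $V_G$ by Proposition 1. In the version with $\mathcal A=\{0\}$, every vector in $V_S$ is fixed by $G^0$ and by the supplied elements, so again $V_S=V_G$. The set $S$ does not depend on the data. Hence $\widehat f$ is invariant for every dataset.

**Step 2. Risk bound.** This step follows Soleymani et al. (2025a). Let $r_\lambda$ count the eigenfunctions with eigenvalue at most $\lambda$, and let $f_\lambda$ be the component of $f$ in the $\lambda$-eigenspace. We use their norm $\|f\|_{H^s}^2=\sum_\lambda r_\lambda^\alpha\|f_\lambda\|_{L^2}^2$. Every discarded eigenspace has $r_\lambda>n^{1/(1+\alpha)}$. The squared bias is therefore at most $n^{-\alpha/(1+\alpha)}\|f^\star\|_{H^s}^2$.

The retained part of $f^\star$ is invariant, since isometries preserve eigenspaces. Let $\psi_1,\dots,\psi_{\dim V_G}$ be an orthonormal basis of the retained invariant functions. The coefficient of $\psi_j$ in $\widehat f$ is $\frac1n\sum_iy_i\psi_j(x_i)$. It is unbiased for $\langle f^\star,\psi_j\rangle$, with variance at most $(\sigma^2+\|f^\star\|_\infty^2)/n$. Summing over $j$ and adding the squared bias gives the stated inequality. The rate follows from $\dim V_G\le n^{1/(1+\alpha)}$.

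**Step 3. Running time.** Reading the table, forming the seeds and calling the sampler take $\mathrm{poly}(\tau)$ operations. Computing $\widetilde w$ takes $\mathcal O(nr)$, forming the matrix takes $\mathcal O(|S|r^2)$, and projecting onto its kernel takes $\mathcal O(r^3)$. Since $r\le\sqrt n$ and $|S|\le\mathrm{poly}(\tau)$, the total is $\mathcal O(n^{3/2})+n\,\mathrm{poly}(\tau)$. ∎

### B.3. Proof of Proposition 3

**Part 1.** For every group considered, let the representation oracle be that of $O(2)$. Run the learner on any dataset with the sampler $\Gamma\equiv I$ for the trivial group. Let $c_1,\dots,c_k$ be the first coordinates of the seeds it queries, padded arbitrarily if there are fewer.

Define $\Gamma'(u)=I$ if $u_1\in\{c_1,\dots,c_k\}$ or $(u_1,u_2)=0$. Otherwise, let $\Gamma'(u)$ be the rotation whose first column is $(u_1,u_2)/\sqrt{u_1^2+u_2^2}$. This is an exact sampler for $SO(2)$ with $k$ constants and $\mathcal O(k+1)$ gates.

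The learner receives the same answers from $\Gamma'$ as from $\Gamma$. Its output must therefore be $SO(2)$-invariant, that is, constant. This holds for every dataset, and every constant is at squared distance at least $1$ from $\sqrt2\cos x$. If gates and constants are unlimited, take $k$ to be the number of calls made in the run.

**Part 2.** Let $C$ be a Boolean circuit that either is unsatisfiable or accepts at least half of its inputs. Consider the sampler that outputs $-I$ if $C(z)=1$ and one additional bit equals $1$, and outputs $I$ otherwise. In the first case it samples $\{I\}$. In the second it outputs $-I$ with probability in $[1/4,1/2]$, so it samples $\{\pm I\}$ within total variation $1/4$.

In the first case the risk is below $1$. So some rounded dataset and some coin tosses produce an output with a nonzero coefficient of $\cos x$. In the second case no run does, since invariant functions contain only even frequencies. Such a run is thus a polynomial-size certificate that $C$ is unsatisfiable.

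Every language in $\mathsf{MA}$ has a verifier with perfect completeness and soundness error at most $1/2$. Guess Merlin's message, together with a certificate for the circuit that tests whether the verifier rejects. This shows that $\mathsf{MA}=\mathsf{NP}$. Impagliazzo et al. (2002) proved that $\mathsf{NEXP}\subseteq\mathsf{P/poly}$ implies $\mathsf{NEXP}=\mathsf{MA}$. That inclusion would now give $\mathsf{NEXP}=\mathsf{NP}$, contradicting the nondeterministic time hierarchy theorem. ∎

### B.4. Existence of samplers

Let $G\subseteq O(N)$ be closed. Every element of its Lie algebra is tangent to a torus in $G$, so the Lie algebras of finitely many circle subgroups span it. Each circle is conjugate to a group of block rotations with integer weights. It can therefore be sampled exactly by taking powers of a normalized Gaussian pair.

The product map from these circles to $G^0$ is a submersion at the identity. So the law of a product of independent samples dominates a positive multiple of Haar measure near the identity. Since $G^0$ is compact and connected, some convolution power dominates $\gamma$ times the Haar measure of $G^0$, for some $\gamma>0$. The $m$-th convolution power of that law is within total variation $(1-\gamma)^m$ of Haar measure. Taking $m$ large and multiplying by a uniformly chosen representative of $G/G^0$ gives a sampler for $G$. ∎
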